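# Inconsistent anticipations, monotone complementarity problems, and pay-as-bid multi-leader-follower games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-leader-follower games of Pang and Fukushima, the leaders may anticipate different optimal responses of the follower. In their example of a pay-as-bid electricity market, two firms together expect to sell twice the demand. We ask how much disagreement of this kind an equilibrium requires, and show that the worst case is exactly this factor of two. We allow any number of firms and nodes. We assume linear bids, independent compact convex supply sets with free disposal, nondecreasing convex costs, and smooth decreasing demand curves with concave revenue. Then a global equilibrium exists in which the anticipated sales at every node lie between the demand and twice the demand. If the costs are also superadditive, one common dispatch gives each firm at least half of its best-response profit. For affine demand, polyhedral supply sets and linear costs, one monotone linear complementarity problem yields these equilibria in polynomial time, although computing a best response is NP-hard. The factor two cannot be lowered. For each fixed $\kappa<2$, it is even NP-hard to distinguish markets with a fully consistent equilibrium from markets in which the factor $\kappa$ is unattainable.

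**Keywords:** Leader-follower games, pay-as-bid markets, Bertrand–Edgeworth competition, approximate Nash equilibrium, linear complementarity problem

## 1 Introduction

A multi-leader-follower game need not have an equilibrium, because each leader solves a nonconvex mathematical program with equilibrium constraints (MPEC). Pang and Fukushima [13] exhibited this failure and proposed convex remedial models in place of the original game. Existence theorems for the original game rely on special structure. Kulkarni and Shanbhag [11] require a quasi-potential. Hu and Ralph [8] give sufficient conditions for electricity markets with locational prices.

The definition of equilibrium in [13] has a distinctive feature: when the follower has several optimal responses, each leader may anticipate a different one. This happens in the competitive bidding problem of [13, Section 5.1], where an independent system operator (ISO) dispatches the firms and pays them their bids. In an example due to Hobbs, each of two firms expects to serve the whole market. The authors reject this equilibrium as undesirable and change the rules of the game. We keep the rules and ask a quantitative question. *Does disagreement among the leaders guarantee an equilibrium, and how much of it is needed?*

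With linear bids and one node, the bidding problem is the Bertrand–Edgeworth game. That game often has no pure equilibrium once a single dispatch is imposed [12, 10, 2, 4], and much of its theory concerns mixed strategies [5, 4]. Pure equilibria of single-node pay-as-bid markets are studied by Aussel, Bendotti and Pištěk [1] for linear or quadratic bids, and by Vanelli, Como and Fagnani [14] for Lipschitz supply functions. Dixon [6] obtains approximate pure equilibria when a single market is replicated sufficiently often. For a different model with many markets, Hajiaghayi and Shin [7] prove that computing an approximate mixed equilibrium is PPAD-complete. We know of no earlier existence theorem or constant-factor guarantee for pure bids in the multi-node problem with general supply sets.

We show that the factor two seen in Hobbs's example is the general answer. Suppose that the firms have independent convex supply sets with free disposal and nondecreasing convex costs, and that demand has concave revenue. Then there is a global equilibrium whose anticipated sales exceed the demand at each node by at most the demand itself, and by at most the largest single capacity there (Theorem 3). For superadditive costs, prorating these sales gives a 2-approximate pure Nash equilibrium with a single dispatch (Corollary 4). For affine and polyhedral data, the computation takes polynomial time (Theorem 6). Below the factor two, both existence and tractability fail (Theorems 8 and 9). Existence can also fail if the supply sets are coupled, as they would be by a shared transmission line, or if they lack free disposal (Example 10).

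Our starting point is a classical observation about a single market [12, 10]: a firm cannot profit from raising its price if its rivals can cover the demand, or if it already sells its best quantity against their full capacities. We turn this into a certificate of global optimality for the multi-node MPEC. We then construct one system of conditions that supplies the certificates of all firms at once, and that is monotone when demand is affine.

## 2 The bidding problem as a multi-leader-follower game

Let $\mathcal F$ and $\mathcal N$ be finite sets of firms and nodes. Firm $f$ has a supply set $\mathcal Q^f\subset\Re^{\mathcal N}_+$ and a cost function $C_f$. Node $i$ has an inverse demand function $P_i$. Vector inequalities are componentwise. The following assumptions hold throughout, except in Example 10.

**Supply assumption.** Each $\mathcal Q^f$ is nonempty, compact and convex. It has free disposal: $0\le y\le y'\in\mathcal Q^f$ implies $y\in\mathcal Q^f$. Each $C_f$ is continuous, convex and nondecreasing on $\mathcal Q^f$, with $C_f(0)=0$.

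**Demand assumption.** Each $P_i$ is continuously differentiable on $[0,\infty)$, with $\alpha_i\equiv P_i(0)>0$ and $\sigma_i\equiv-P_i'>0$. The revenue $tP_i(t)$ is concave.

The model in [13] has $P_i(t)=\alpha_i-\beta_it$ and $C_f=0$. It allows general convex bid functions and a general joint supply set; we take linear bids and the product case singled out there.

Firm $f$ chooses a vector of nodal bids $\rho^f\in\Omega\equiv\prod_i[0,\alpha_i]$. The ISO then selects a *dispatch* $x=(x^f)_{f\in\mathcal F}$ to

$$
\begin{aligned}
&\text{maximize}\quad \sum_{i\in\mathcal N}\int_0^{D_i}P_i(t)\,dt-\sum_{f\in\mathcal F}\rho^f\cdot x^f\\
&\text{subject to}\quad D=\sum_{f\in\mathcal F}x^f,\qquad x^f\in\mathcal Q^f\quad\forall f\in\mathcal F .
\end{aligned}\tag{1}
$$

Let $\bar{\mathcal Q}(\rho)$ be the set of optimal dispatches. By strict concavity, they all have the same demand vector $D$ and the same nodal prices $p=P(D)\equiv(P_i(D_i))_i$. A feasible dispatch is optimal if and only if

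$$
x^f\in\operatorname{argmax}\{(p-\rho^f)\cdot y:\ y\in\mathcal Q^f\}\qquad\forall f\in\mathcal F. \tag{2}
$$

We use two consequences of (2) repeatedly.

- **(D1)** If $x^f_i>0$, then $\rho^f_i\le p_i$.
- **(D2)** If $x^f_i$ alone can be increased within $\mathcal Q^f$, then $p_i\le\rho^f_i$.

By (D1), $p\in\Omega$, and a firm that bids $\alpha_i$ sells nothing at node $i$.

Firm $f$ earns $\pi_f=\rho^f\cdot x^f-C_f(x^f)$. The value of its MPEC is

$$
V_f\equiv\sup\{\hat\rho^f\cdot \hat x^f-C_f(\hat x^f):\ \hat\rho^f\in\Omega,\ \hat x\in\bar{\mathcal Q}(\rho^{-f},\hat\rho^f)\}\ \ge 0 .
$$

As in [13], $\rho$ is a *L/F Nash equilibrium* if each firm $f$ has an anticipated dispatch in $\bar{\mathcal Q}(\rho)$ at which it earns $V_f$. We write $q^f$ for firm $f$'s own sales in the dispatch that it anticipates, and put $T\equiv\sum_fq^f$.

### 2.1 Two measures of disagreement

Let $\kappa\ge1$. A L/F Nash equilibrium is *$\kappa$-consistent* if the anticipations can be chosen so that

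$$D\le T\le\kappa D .$$

For $\kappa=1$, condition (2) shows that $(q^f)_f$ is itself an optimal dispatch, which all firms may then anticipate. We call such an equilibrium *consistent*.

A pair $(\rho,x)$ with $x\in\bar{\mathcal Q}(\rho)$ is a *$\kappa$-approximate equilibrium* if $\kappa\pi_f\ge V_f$ for all $f$. Here there is only one dispatch. Since $V_f$ resolves ties in favor of the deviating firm, the guarantee holds however the ISO breaks ties after a deviation.

**Proposition 1** Let $\rho$ be a $\kappa$-consistent L/F Nash equilibrium such that, for all $f$,

$$C_f(y)\le p\cdot y\qquad\text{whenever } 0\le y\le q^f. \tag{3}$$

Define $x^f_i\equiv q^f_iD_i/T_i$, with $x^f_i\equiv 0$ if $T_i=0$. Then $(\rho,x)$ is a $\kappa$-approximate equilibrium.

*Proof.* If firm $f$ changes its bid to $p$, its anticipated dispatch still satisfies (2). Hence $p\cdot q^f\le\rho^f\cdot q^f$, and (D1) gives $\rho^f_i=p_i$ on the support of $q^f$. The maximum in (2) is therefore zero, and $x^f$ attains it. Since $\sum_fx^f=D$, we have $x\in\bar{\mathcal Q}(\rho)$.

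Let $\phi(y)\equiv p\cdot y-C_f(y)$, so that $\phi(q^f)=V_f$ and $\phi(x^f)=\pi_f$. Because $q^f/\kappa\le x^f\le q^f$, we can write $x^f=\kappa^{-1}q^f+(1-\kappa^{-1})y$ with $0\le y\le q^f$. Concavity of $\phi$ and (3) give $\pi_f\ge V_f/\kappa$. □

## 3 A complementarity approach to the bidding problem

We look for equilibria in which every firm bids the nodal prices $p=P(D)$. In the spirit of the restricted models of [13], each firm first treats these prices as fixed and maximizes its profit over $\{y\in\mathcal Q^f:y\le D\}$. The next lemma says when this convex problem already bounds the value of the full MPEC.

**Lemma 2** Let $D\ge0$ and $p=P(D)\in\Omega$, and suppose that all rivals of firm $f$ bid $p$. Let $q\in\mathcal Q^f$ and $u\in\Re^{\mathcal N}$ satisfy

(a) $q$ maximizes $(p-u)\cdot y-C_f(y)$ over $y\in\mathcal Q^f$;

(b) $0\le u\perp D-q\ge0$;

(c) the vector $r$ with components $r_i\equiv D_i-u_i/\sigma_i(D_i)$ belongs to $\sum_{g\ne f}\mathcal Q^g$.

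Then $V_f\le p\cdot q-C_f(q)$.

*Proof.* Let $\hat x$ be an optimal dispatch after an arbitrary bid of firm $f$. Let $\hat D$ be its demand vector and put $\gamma\equiv P(\hat D)-p$. Write $r=\sum_{g\ne f}r^g$ with $r^g\in\mathcal Q^g$. Each rival bids $p$, so (2) gives $\gamma\cdot r^g\le\gamma\cdot\hat x^g$. Summing over the rivals yields

$$\gamma\cdot\hat x^f\le\gamma\cdot(\hat D-r). \tag{4}$$

Next we show that, with $\sigma_i=\sigma_i(D_i)$,

$$u_i\hat D_i+\gamma_i\,(\hat D_i-D_i+u_i/\sigma_i)\le u_iD_i\qquad\forall i\in\mathcal N. \tag{5}$$

Since $r\ge0$, we have $0\le u_i\le\sigma_iD_i$. Both sides of (5) are affine in $u_i$, so it suffices to check the two endpoints. At $u_i=0$, (5) holds because $P_i$ is decreasing. At $u_i=\sigma_iD_i$, it rearranges to

$$\hat D_iP_i(\hat D_i)\le D_ip_i+(p_i-\sigma_iD_i)(\hat D_i-D_i),$$

which is the tangent inequality for the concave revenue.

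By (D1), the profit of firm $f$ is at most $(p+\gamma)\cdot\hat x^f-C_f(\hat x^f)$. Using (a), the inequality $\hat x^f\le\hat D$, and then (4), (5) and (b), we obtain

$$
\begin{aligned}
(p+\gamma)\cdot\hat x^f-C_f(\hat x^f)&\le(p-u)\cdot q-C_f(q)+u\cdot\hat D+\gamma\cdot(\hat D-r)\\
&\le(p-u)\cdot q-C_f(q)+u\cdot D\\
&=p\cdot q-C_f(q).\qquad\square
\end{aligned}
$$

### 3.1 Existence of a L/F Nash equilibrium

Ordinary market clearing, $T=D$, does not ensure condition (c). We replace it by a clearing condition with a reserve. Let

$$K_i\equiv\max\{y_i:\ f\in\mathcal F,\ y\in\mathcal Q^f\}$$

be the largest single capacity at node $i$. We seek $D\ge0$ and $(q^f,u^f)_{f\in\mathcal F}$ such that, with $T\equiv\sum_fq^f$ and $U\equiv\sum_fu^f$,

$$q^f\in\operatorname{argmax}\{(P(D)-u^f)\cdot y-C_f(y):\ y\in\mathcal Q^f\}\qquad\forall f\in\mathcal F, \tag{6}$$

$$0\le u^f\perp D-q^f\ge0\qquad\forall f\in\mathcal F, \tag{7}$$

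$$T_i+U_i/\sigma_i(D_i)=D_i+\min(D_i,K_i)\qquad\forall i\in\mathcal N. \tag{8}$$

**Theorem 3** Under the supply and demand assumptions, the system (6)–(8) has a solution. For every solution, the bids $\rho^f=P(D)$, $f\in\mathcal F$, form a L/F Nash equilibrium in which firm $f$ anticipates the sales $q^f$, and

$$D_i\le T_i\le D_i+\min(D_i,K_i)\qquad\forall i\in\mathcal N. \tag{9}$$

In particular, a 2-consistent L/F Nash equilibrium exists.

*Proof.* Choose $R>|\mathcal F|\max_iK_i$ and $R'>2R\max\{\sigma_i(t):i\in\mathcal N,\ 0\le t\le R\}$. Let $\Psi_i$ be the right side of (8) minus its left side. On the compact convex set where $q^f\in\mathcal Q^f$, $u^f\in[0,R']^{\mathcal N}$ and $D\in[0,R]^{\mathcal N}$, consider the map that sends

- $q^f$ to the argmax set in (6);
- $u^f$ to the projection of $u^f+q^f-D$ onto $[0,R']^{\mathcal N}$;
- $D$ to the projection of $D-\Psi$ onto $[0,R]^{\mathcal N}$.

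This map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, at which (6) holds.

If $D_i=R$, then $q^f_i<D_i$, and hence $u^f_i=0$, for all $f$. This gives $\Psi_i\ge R-T_i>0$, which is incompatible with $D_i=R$ being fixed. Thus $D_i<R$, so $\Psi_i\ge0$, with equality if $D_i>0$. It follows that $U_i\le2R\sigma_i(D_i)<R'$. The upper bounds on $u^f$ are therefore inactive, and (7) holds. Finally, if $D_i=0$, then $\Psi_i=-T_i-U_i/\sigma_i(0)\le0$. Hence (8) holds at every node.

Now take any solution and put $p=P(D)$. The upper bound in (9) follows from $U\ge0$. If $U_i=0$, the lower bound follows from (8). If $U_i>0$, it follows because some firm has $q^f_i=D_i$.

The bids are admissible. Indeed, if $D_i=0$ then $p_i=\alpha_i$. Otherwise some $q^f_i$ is positive. Setting this component to zero is feasible and does not raise $C_f$, so (6) gives $p_i\ge u^f_i\ge0$.

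Fix a firm $f$. Any vector between $0$ and $T-q^f$ belongs to $\sum_{g\ne f}\mathcal Q^g$, by scaling down the rivals' vectors $q^g$ node by node. By (7) and (9), $D-q^f$ is such a vector. So $q^f$ extends to a feasible dispatch with demand $D$. Since all firms bid $p$, this dispatch satisfies (2), and firm $f$ earns $p\cdot q^f-C_f(q^f)$ at it.

It remains to verify condition (c) of Lemma 2, for which it suffices to show that

$$0\le r_i\equiv D_i-u^f_i/\sigma_i(D_i)\le T_i-q^f_i .$$

By (8) and $T_i\ge D_i$, we have $U_i/\sigma_i(D_i)\le D_i$, so $r_i\ge0$. If $u^g_i>0$ for some $g\ne f$, then $T_i-q^f_i\ge q^g_i=D_i\ge r_i$. Otherwise $U_i=u^f_i$, and (8) gives

$$T_i-q^f_i=r_i+\min(D_i,K_i)-q^f_i\ge r_i .$$

Lemma 2 now shows that firm $f$ earns $V_f$. □

Call $C_f$ *superadditive* if $C_f(y)+C_f(y')\le C_f(y+y')$ whenever $y,y'\ge0$ have disjoint supports and $y+y'\in\mathcal Q^f$. Examples are linear costs, separable costs, convex functions of total output, and sums of these.

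**Corollary 4** If all costs are superadditive, then every solution of (6)–(8) yields, by prorating, a $\kappa$-approximate equilibrium with

$$\kappa=1+\max_{i:\,D_i>0}\min(1,K_i/D_i)\le2,$$

where $\kappa=1$ if $D=0$.

*Proof.* By Theorem 3 and Proposition 1, we need only check (3). By (6), $q^f$ maximizes $\phi(y)\equiv p\cdot y-C_f(y)$ over the box $0\le y\le q^f$. For a vertex $y$ of this box, superadditivity gives

$$\phi(y)+\phi(q^f-y)\ge\phi(q^f)\ge\phi(q^f-y).$$

So the concave function $\phi$ is nonnegative at the vertices, and hence on the whole box. □

The factor is thus close to one whenever each firm is small relative to the demand at each node.

**Example 5** Hobbs's market [13, Example 6] has one node with $P(t)=1-t$ and two costless firms of capacity $1/2$. The system (6)–(8) is solved by $D=q^{\rm I}=q^{\rm II}=1/2$ and $u=0$. This is precisely the equilibrium found in [13]: both firms bid $1/2$, and each expects to serve the whole demand. Prorating gives the dispatch $(1/4,1/4)$. □

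### 3.2 Specialization to affine demand

Suppose now that the data are rational and of the form

$$P_i(t)=\alpha_i-\beta_it,\qquad\mathcal Q^f=\{y\ge0:A^fy\le b^f\},\qquad C_f(y)=c^f\cdot y+\tfrac12\,y^\top M^fy. \tag{10}$$

Here $A^f,b^f,c^f,M^f$ have nonnegative entries, and $M^f$ is symmetric positive semidefinite. Such costs are superadditive, and they include all nonnegative linear costs. Let $\mathbf B\equiv\operatorname{diag}(\beta)$, and consider the following linear complementarity problem (LCP), whose first three lines are imposed for all $f$:

$$
\begin{aligned}
0\le q^f&\ \perp\ c^f+M^fq^f-\alpha+\mathbf BD+u^f+(A^f)^\top\lambda^f\ge0\\
0\le\lambda^f&\ \perp\ b^f-A^fq^f\ge0\\
0\le u^f&\ \perp\ D-q^f\ge0\\
0\le D&\ \perp\ \mathbf B\Big(2D-z-\sum_fq^f\Big)-\sum_fu^f\ge0\\
0\le z&\ \perp\ \mathbf B(z-D+K)\ge0 .
\end{aligned}\tag{11}
$$

**Theorem 6** For the data (10), the system (6)–(8) is equivalent to the LCP (11). This LCP is monotone, and its solutions all have the same $D$. A 2-consistent L/F Nash equilibrium and a 2-approximate equilibrium can be computed in polynomial time.

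*Proof.* The first two lines of (11) are the KKT conditions of (6), and the third is (7). The last line says that $D_i-z_i=\min(D_i,K_i)$. If $D_i>0$, the fourth line is then (8). If $D_i=0$, then $T_i=z_i=0$, and the fourth line forces $U_i=0$, which is again (8). Conversely, (8) implies the fourth line.

Write (11) as $0\le w\perp\mathbf Mw+\mathbf b\ge0$. In $w^\top\mathbf Mw$, the terms that couple $q^f$ with $\lambda^f$, $q^f$ with $u^f$, $q^f$ with $D$, and $u^f$ with $D$ cancel in pairs. What remains is

$$w^\top\mathbf Mw=\sum_f(q^f)^\top M^fq^f+D^\top\mathbf BD+(D-z)^\top\mathbf B(D-z)\ge0 .$$

Two solutions $w,w'$ satisfy $(w-w')^\top\mathbf M(w-w')\le0$, so they have the same $D$.

The LCP is solvable by Theorem 3. Its solutions are therefore the minimizers of the convex quadratic function $w^\top(\mathbf Mw+\mathbf b)$ subject to $w\ge0$ and $\mathbf Mw+\mathbf b\ge0$. Convex quadratic programs with rational data can be solved exactly in polynomial time [9]. The numbers $K_i$ are values of linear programs, and the dispatches are obtained by scaling. □

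Theorem 6 solves the MPECs of all firms globally without containing a method for any one of them. Such a method cannot be expected, as the next example shows.

**Example 7** Given a graph on $\mathcal N$, let $P_i(t)=6-t$ at every node, and take two costless firms. Firm II has the supply set $[0,2]^{\mathcal N}$ and bids 1 everywhere. Firm I has the supply set

$$\{y\in[0,5]^{\mathcal N}:\ y_i+y_j\le7\text{ for every edge }ij\}.$$

If firm I sells $y$, the price at node $i$ is $\max(4-y_i,1)$. By bidding these prices, it can obtain any feasible $y$. Hence $V_{\rm I}$ is the maximum of $\sum_iy_i\max(4-y_i,1)$.

Each summand is at most 5, and it exceeds 4 only if $y_i>4$. The nodes with $y_i>4$ form an independent set. Conversely, firm I can sell 5 on any independent set and 2 elsewhere. Thus $V_{\rm I}-4|\mathcal N|$ is the independence number of the graph, and computing a best response is strongly NP-hard. □

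## 4 Sharpness of the results

The lower bounds on $V_f$ used in Theorems 8 and 9 hold for every optimal dispatch after a deviation. They do not depend on ties being resolved in the deviator's favor.

### 4.1 A market with one node

**Theorem 8** Let $n\ge2$ and $0<\delta\le1/(4n)$. Consider one node with $P(t)=1-t$ and $n$ costless firms, each of capacity $K=(1-\delta)/(n-1)$. If

$$\kappa<(1-\delta)\,\frac n{n-1},$$

then there is neither a $\kappa$-approximate equilibrium nor a $\kappa$-consistent L/F Nash equilibrium.

*Proof.* By Proposition 1, it suffices to treat a $\kappa$-approximate equilibrium. We show that $\kappa\ge nK$. Note that $1<nK<2$ and $\delta\le K/4$.

Suppose that a firm bids $t$ and sells less than $K$. By (D2) the price is at most $t$, so the demand is at least $1-t$, and by (D1) rivals bidding above $t$ sell nothing. Letting $t$ increase to $b\in(0,1]$ gives

$$V_f\ge b\,\min\big(K,\ 1-b-K\nu_f(b)\big), \tag{12}$$

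where $\nu_f(b)$ is the number of rivals that bid less than $b$.

Taking $b=\delta/2$ shows that $V_f>0$. So every firm sells a positive amount and bids in $(0,p]$. Firms that bid less than $p$ sell $K$. Since $D<1<nK$, the number $j$ of firms that bid $p$ is at least one. Their total sales are

$$m=1-p-(n-j)K<(j-1)K+\delta .$$

Suppose that $j\ge2$. One of these firms earns at most $pm/j$, while (12) gives it $V_f\ge p\min(K,m)$. Therefore

$$\kappa\ge\frac{jK}{(j-1)K+\delta}\ge\frac{nK}{(n-1)K+\delta}=nK .$$

Suppose that $j=1$, and let $b$ be the second highest bid. A firm that bids $b$ earns $bK$, and by (12) it has $V_f\ge pK$. So $\kappa b\ge p$. The highest bidder earns less than $p\delta$, and by (12) it has $V_f\ge bK$. Hence $\kappa^2>K/\delta\ge4$, and again $\kappa\ge nK$. □

In this market, (6)–(8) is solved by $q^f=K$, $u=0$ and $D=(n-1)K$, which gives the factor $1+K/D=n/(n-1)$. Letting $\delta\to0$ shows that the bounds of Theorem 3 and Corollary 4 are sharp for every $n$. The case $n=2$ shows that the constant 2 is best possible.

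### 4.2 A computational threshold

The system (6)–(8) may miss a consistent equilibrium when one exists. Unless P = NP, no efficient method can be guaranteed to improve on the factor two by a fixed amount, even in markets that have such an equilibrium.

**Theorem 9** Fix $\kappa\in[1,2)$. Among markets of the form (10) with unit slopes and linear costs, it is NP-hard to distinguish

(i) those that have a consistent L/F Nash equilibrium, from

(ii) those that have neither a $\kappa$-approximate equilibrium nor a $\kappa$-consistent L/F Nash equilibrium.

*Proof.* Let $\mathcal S$ be a family of nonempty subsets of a finite set $E$, and let $s\ge1$ be an integer. A *hitting set* is a subset of $E$ that meets every member of $\mathcal S$. For each constant $\Gamma$, it is NP-hard to distinguish instances with a hitting set of size at most $s$ from instances with none of size at most $\Gamma s$. This is the constant-factor inapproximability of set cover [3].

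Fix a rational $\delta\in(0,1/10]$ with $2(1-\delta)^3>\kappa$, and put

$$h\equiv1-\delta,\qquad\theta\equiv\delta^3/8,\qquad\Gamma\equiv152/\theta^3,\qquad L\equiv|\mathcal S| .$$

The market has the following nodes, each with $P_i(t)=\alpha_i-t$.

| Node | Index range | Intercept |
|---|---|---|
| set node $S$ | $S\in\mathcal S$ | $1$ |
| element node $e$ | $e\in E$ | $2L$ |
| companion node $e'$ | $e\in E$ | $6L$ |
| home node $j$ | $j=1,\dots,\lvert E\rvert$ | $(s+2)L$ |

The firms are listed next. Each supplies only the nodes that appear in its constraints. Firm $Z$ has unit cost $6L$, and all other firms are costless.

| Firm | Constraints on $y\ge0$ |
|---|---|
| $A_S$ | $y_S+L\sum_{e\in S}y_e\le h$ |
| $B_S$ | $y_S\le h$ |
| $O_e$ | $y_e+y_{e'}\le5L$ |
| $G_j$ | $y_j+y_e\le L$ for all $e\in E$ |
| $Z$ | $y_e\le6L$ and $y_{e'}\le6L$ for all $e\in E$ |

The idea is that $A_S$ and $B_S$ form the duopoly of Theorem 8 unless a high price at some $e\in S$ draws $A_S$ away. The firms $G_j$ limit the number of high prices.

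*Step 1. A hitting set $H$ with $|H|\le s$ yields a consistent equilibrium.*

Choose $e(S)\in S\cap H$ for each $S$. Let $A_S$ sell $h/L$ at $e(S)$, and let $\ell_e<1$ be the resulting total of these sales at $e$. Let $B_S$ sell $1/2$ at $S$, let $G_j$ sell $L$ at $j$, and let $Z$ sell nothing. At the nodes $(e,e')$, let $O_e$ sell $(2L,3L)$ if $e\notin H$, and $(L-\ell_e,\,4L+\ell_e)$ if $e\in H$. The resulting prices are

$$p_S=\tfrac12,\qquad p_j=(s+1)L,\qquad(p_e,p_{e'})=\begin{cases}(0,\ 3L)&\text{if }e\notin H,\\(L,\ 2L-\ell_e)&\text{if }e\in H.\end{cases}$$

Let every firm bid $p$, so that this dispatch is optimal. We apply Lemma 2 with the following multipliers, all other components being zero:

- $u_S=1/2$ for $B_S$;
- $u_j=L$ for $G_j$;
- $u_{e'}=p_{e'}-p_e$ for $O_e$.

Each positive multiplier occurs at a node where its firm is the only seller, so (b) holds.

For (a), the net price of $B_S$ is zero. Firm $O_e$ has equal nonnegative net prices at its two nodes and uses its whole capacity. Per unit of capacity, $A_S$ obtains 1 at $e(S)$ and no more elsewhere. No price available to $Z$ exceeds its cost. The net objective of $G_j$ is

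$$sLy_j+L\sum_{e\in H}y_e\le sLy_j+sL(L-y_j)=sL^2,$$

and $y_j=L$ attains this bound.

For (c), note that $r=D-u\ge0$. If $f=Z$, the other firms' sales add up to $r=D$. If $f\ne Z$, then $Z$ can supply $r$ at all element and companion nodes. At a set node or home node, $r_i$ is zero if $f$ is the seller there, and otherwise that seller supplies it. Hence every firm earns $V_f$.

*Step 2. In any $\kappa$-approximate equilibrium, $H\equiv\{e\in E:p_e\ge\theta L\}$ is a hitting set.*

Suppose that $S\cap H=\emptyset$, and consider the two firms $A_S$ and $B_S$. Either firm can withdraw from all other nodes by bidding their intercepts. The argument for (12) then gives it

$$V_f\ge\delta^2/4\qquad\text{and}\qquad V_f\ge w\min(h,1-w), \tag{13}$$

where $w$ is the other firm's bid at $S$. So both profits are at least $\delta^2/8=\theta/\delta$.

The revenue of $A_S$ at the element nodes is at most $\theta$. Hence each of the two firms earns at least the fraction $h$ of its profit at $S$. In particular, both sell there and bid at most $p_S$. Also $p_S\ge\pi_{B_S}\ge\theta/\delta$.

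A firm that bids less than $hp_S$ at $S$ sells $h$ there. For $B_S$ this follows from (D2). For $A_S$, the coefficient of $y_S$ in (2) then exceeds $\delta p_S\ge\theta$. Each element node offers less than $\theta$ per unit of capacity, so the whole capacity goes to $S$.

Suppose first that both bids at $S$ are at least $hp_S$. By (13), each firm has $V_f\ge h^2p_SD_S$. The two profits sum to at most $p_SD_S/h$. Thus $\kappa\ge2h^3$, a contradiction.

Otherwise one firm bids $w<hp_S$ and sells $h$, so that $D_S\ge h$. The other sells less than $\delta$, and therefore bids at least $hp_S$. The first firm earns at most $w$ and has $V_f\ge h^2p_S$. The second earns at most $\delta p_S/h$ and has $V_f\ge wh$. Combining these bounds gives $\kappa^2\delta\ge h^4$. This is impossible, since $\kappa^2\delta<0.4<0.9^4$.

*Step 3. In any $\kappa$-approximate equilibrium, $|H|\le\Gamma s$.*

Prices are nonnegative, so $D_e\le2L$ for every $e$. Hence one of the $|E|$ firms $G_j$, call it $G$, sells at most $2L$ in total at the element nodes. In the Euclidean norm $\|x^G\|^2\le3L^2$. Moreover $\pi_G\le(s+6)L^2$, so $V_G\le14sL^2$.

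Let $G$ deviate by bidding $\theta L/2$ on $H$ and the intercept elsewhere. Let $\hat x$ be an optimal dispatch, with prices $\hat p$, and let $\xi L$ be the total sales of $G$. These sales lie in $H$ and earn $\theta\xi L^2/2$. Therefore $\xi\le28s/\theta$.

For every $g\ne G$, (2) gives $(\hat p-p)\cdot(\hat x^g-x^g)\ge0$. Since $\hat p-p=-\sum_g(\hat x^g-x^g)$, it follows that

$$\|\hat p-p\|^2\le-(\hat p-p)\cdot(\hat x^G-x^G).$$

By the Cauchy–Schwarz inequality and the nonnegativity of sales,

$$\|\hat p-p\|^2\le\|\hat x^G-x^G\|^2\le\|\hat x^G\|^2+\|x^G\|^2\le(\xi+3)L^2 .$$

At most $\xi$ nodes $e\in H$ have $\hat x^G_e=L$. At every other node of $H$, (D2) gives $\hat p_e\le\theta L/2$, so the price has fallen by at least $\theta L/2$. Consequently

$$|H|\le\xi+4(\xi+3)/\theta^2\le152\,s/\theta^3=\Gamma s .$$

*Conclusion.* If there is no hitting set of size at most $\Gamma s$, Steps 2 and 3 exclude a $\kappa$-approximate equilibrium. In a L/F Nash equilibrium, $Z$ anticipates no sales, because by (D1) every sale would be made below its cost. Condition (3) then holds for all firms, and Proposition 1 excludes a $\kappa$-consistent equilibrium as well. Together with Step 1, this completes the reduction. □

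### 4.3 The role of the supply assumption

Disagreement helps only when the ISO has several optimal dispatches. Coupled supply sets, or the absence of free disposal, can remove this freedom and with it every equilibrium.

**Example 10** Both markets below have two nodes and two costless firms. In each, firm $f$ effectively chooses a scalar bid $w_f$, sells a scalar amount $t_f$, and earns $w_ft_f$. The ISO's objective is strictly concave in $(t_1,t_2)$, so the dispatch is unique. We write $g$ for the rival of $f$.

(a) *Coupled supplies.* Let $P_i(t)=10-t$, and let firm $f$ supply only node $f$. The joint constraints are $0\le t_1,t_2\le2$ and $t_1+t_2\le3$. By bidding 9, a firm sells at least 1. So in an equilibrium both firms earn at least 9, and the ISO's KKT conditions read

$$10-t_f-w_f=\lambda+\mu_f,$$

where $\lambda$ and $\mu_f$ are the multipliers of the joint and individual capacities. Each $\mu_f$ vanishes, since otherwise firm $f$ could raise its bid without changing the dispatch.

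Some firm has $t_f<2$. For small $\varepsilon>0$, it can gain $\varepsilon$ in sales by lowering its bid by $\varepsilon$ if the joint constraint is slack, and by $2\varepsilon$ if it binds. Optimality therefore requires $w_f\le2t_f$. The firm then earns less than 8, a contradiction.

(b) *No free disposal.* Let $P_i(t)=5/7-t$ and $\mathcal Q^f=\{tv^f:0\le t\le1/2\}$, where $v^1=(3/5,4/5)$ and $v^2=(4/5,3/5)$. Here $w_f=\rho^f\cdot v^f\in[0,1]$. The marginal value of $t_f$ to the ISO is $1-t_f-\eta t_g$, with $\eta=24/25$. By bidding $0.26$, a firm sells at least $0.26$. So in an equilibrium both firms earn more than $0.06$. As in (a), each bid equals the corresponding marginal value.

If $t_1=t_2=1/2$, each firm earns only $0.01$. Hence some firm has $t_f<1/2$. By lowering its bid by $(1-\eta^2)\varepsilon$, it moves the dispatch to $(t_f+\varepsilon,\ t_g-\eta\varepsilon)$. Optimality requires $w_f\le(1-\eta^2)t_f$. The firm then earns less than $0.02$, a contradiction.

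Thus neither market has a L/F Nash equilibrium. □
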